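# SINGLE-VALUEDNESS AND LIPSCHITZ CONTINUITY OF KKT PAIRS IN QUADRATICALLY CONSTRAINED PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the KKT pairs of a nonlinear program must be Lipschitz continuous in the parameters merely because they are locally unique under perturbations of the right-hand side and the linear cost. We prove that this holds for every program with a quadratic objective and quadratic constraints, even when affine semidefinite and second-order cone constraints are added. No convexity, local optimality or constraint qualification is assumed, and the existence of one continuous local selection of KKT pairs already suffices. For polynomial programs with equality and inequality constraints, we show that the implication is valid exactly when the degree bounds $d_0\ge1$ on the objective and $d_1\ge1$ on the constraints satisfy $d_1\le2$ and $d_0+d_1\le4$. It can fail when a quadratic mapping is constrained to lie in a second-order cone.

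**Key words:** KKT multifunction; strong regularity; Morse index; quadratic constraints; semidefinite programming

## 1. INTRODUCTION

Let $X\subseteq\mathbb R^n$ be a closed convex set, $K\subseteq\mathbb R^m$ a closed convex cone, and $f_0$ and $F=(f_1,\dots,f_m)$ functions of class $\mathcal C^2$. Consider the problem

$$\text{minimize } f_0(w,x)-\langle v,x\rangle\ \text{ subject to }\ x\in X,\quad F(w,x)+u\in K, \tag{1}$$

in which $u$ and $v$ are the canonical perturbations and $w$ is a further parameter vector. The multifunction $S_{\rm KKT}$ takes $(u,v,w)$ to the set of pairs $(x,y)$ such that

$$y\in N_K\big(F(w,x)+u\big),\qquad v-\nabla_xf_0(w,x)-\nabla_xF(w,x)^\top y\in N_X(x). \tag{2}$$

Fix $(\bar x,\bar y)\in S_{\rm KKT}(\bar u,\bar v,\bar w)$. We compare three properties.

* **(U)** For all $(u,v)$ near $(\bar u,\bar v)$, the set $S_{\rm KKT}(u,v,\bar w)$ has at most one element in some fixed neighborhood of $(\bar x,\bar y)$.
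* **(C)** On a neighborhood of $(\bar u,\bar v)$, the multifunction $S_{\rm KKT}(\cdot,\cdot,\bar w)$ has a continuous selection whose value at $(\bar u,\bar v)$ is $(\bar x,\bar y)$.
* **(L)** $S_{\rm KKT}$ is locally single-valued and Lipschitz continuous around $(\bar u,\bar v,\bar w;\bar x,\bar y)$.

Property (L) amounts to Robinson's strong regularity [16].

Levy and Rockafellar [12] proved that the graph of $S_{\rm KKT}$ is a Lipschitz manifold with the dimension of the parameter space. In their introduction they infer that local single-valuedness brings Lipschitz continuity with it. None of their theorems depends on this inference, and in general it fails: unconstrained minimization of $\frac14x^4-vx$ gives $x=v^{1/3}$. Our question is for which programs the inference is correct.

One case is classical. For a quadratic objective and finitely many linear constraints, $S_{\rm KKT}(\cdot,\cdot,\bar w)$ is polyhedral, so any single-valued localization is Lipschitz continuous (Robinson [17]). More recently, Nghia [14] and Cui, Hoheisel, Nghia and Sun [6] found that single-valuedness implies Lipschitz continuity for classes of convex regularized least-squares problems, including the group Lasso and nuclear norm regularization. These are the closest precedents known to us. Local selections for quadratic minimization over a ball are studied in [22].

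The general theory reaches (L) from stronger premises. Kojima's strong stability [11], [10] requires uniqueness under perturbations that also alter second derivatives. The equivalences of Dontchev and Rockafellar [7], Ma and Sun [13], and Gfrerer and Outrata [9] start from the Aubin property, which is already a Lipschitz estimate. Other characterizations, such as that of Sun [20], involve nondegeneracy and second-order conditions.

We show that (U), (C) and (L) are equivalent when, at $w=\bar w$, the objective is quadratic, $X$ is polyhedral, and the constraints are any mixture of quadratic equations, quadratic inequalities, affine second-order cone constraints and linear matrix inequalities. The quadratic functions may be indefinite and the KKT pair is arbitrary. In this class, therefore, KKT pairs cannot depend on $(u,v)$ continuously, or Hölder continuously, without being locally Lipschitz. Theorem 4.2 gives the full statement.

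The starting point is the observation that a quadratic mapping $\Phi$ with $\nabla\Phi(a)\zeta=0$ has $\Phi(a+t\zeta)=\Phi(a-t\zeta)$. This midpoint identity is familiar from the proof in [1] of Wang's theorem [21] on the Jacobian conjecture in degree two. It settles the case of equality constraints. With inequalities, one of the two points may be unavailable. For instance, minimization of $\frac13x^3-vx$ over $X=\mathbb R_+$ retains only half of a fold, and gives $x=\sqrt{\max\{v,0\}}$. With curved cones, the KKT system is not even piecewise quadratic.

Section 2 shows that uniqueness forces a Morse index to be constant along the graph. Section 3 uses the index to confine singular directions to flat pieces of the graph, where the midpoint identity applies. Section 4 shows that a singularity on the boundary of a polyhedral piece propagates into its interior, which rules out half-folds and yields the main theorem. Section 5 determines the admissible degrees and gives examples that limit extensions to other conic constraints.

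## 2. GRAPHS AND THE MORSE INDEX

Let $Y=K^*$ be the polar cone, and set

$$z=(x,y),\quad p=(v,-u),\quad D=X\times Y,\quad J=I_n\oplus(-I_m),\quad \ell(w,z)=f_0(w,x)+\langle y,F(w,x)\rangle .$$

Then (2) reads $p\in\nabla_z\ell(w,z)+JN_D(z)$. Let $P$ be the projection onto $D$. The normal map of Robinson [18] takes the form

$$\Phi(w,a)=\nabla_z\ell\big(w,P(a)\big)+J\big(a-P(a)\big).$$

The KKT pairs $z$ for $(p,w)$ correspond one-to-one to the solutions of $\Phi(w,a)=p$ through

$$z=P(a),\qquad a=z+J\big(p-\nabla_z\ell(w,z)\big). \tag{3}$$

Let $\bar a$ correspond to $(\bar p,\bar w,\bar z)$. We drop the argument $w$ when it equals $\bar w$, and write $B(z)=\nabla^2\ell(z)$. Multiplying $f_0,F,u,v$ by a common positive constant does not change the KKT pairs. We may therefore assume that $\|B(z)\|<1$ on an open ball $U$ around $\bar z$.

**Proposition 2.1.** *Each of (U) and (C) is equivalent to the injectivity of $\Phi$ on a neighborhood of $\bar a$. In that event $S_{\rm KKT}(\cdot,\cdot,\bar w)$ is locally single-valued and continuous.*

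**Proof.** By (3), property (U) implies injectivity. Conversely, if $\Phi$ is injective near $\bar a$, it is a local homeomorphism by invariance of domain. Then (3) identifies a localization of $S_{\rm KKT}(\cdot,\cdot,\bar w)$ with $P\circ\Phi^{-1}$, which gives (U) and (C).

Under (C), formula (3) turns the selection into a continuous right inverse of $\Phi$ taking $\bar p$ to $\bar a$. Its image is a neighborhood of $\bar a$, again by invariance of domain, and $\Phi$ is injective on that image. □

We write $\partial P(a)$ for Clarke's generalized Jacobian. Its elements are symmetric matrices of the form

$$W=W_X\oplus W_Y,\qquad 0\preceq W\preceq I. \tag{4}$$

For $z\in U$ and $W$ as in (4), define the symmetric matrix

$$M(z,W)=J\big(J-B(z)\big)^{-1}J-JW. \tag{5}$$

It decreases with $W_X$ and increases with $W_Y$. Let $Q(z,W)$ be the restriction to $\operatorname{rge}W$ of the symmetric form $B(z)+J(W^\dagger-I)$, where $W^\dagger$ is the pseudoinverse.

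The numbers of positive and negative eigenvalues are denoted by $i_+$ and $i_-$. A symmetric matrix or form has *type $k$* if it is nonsingular and $i_-=k$.

**Proposition 2.2.** *With $B=B(z)$, $M=M(z,W)$ and $Q=Q(z,W)$, the following hold.*

(a) $BW+J(I-W)=(J-B)JM$.

(b) $i_+(M)=i_+(Q)+\dim\ker W_X$ *and* $i_-(M)=i_-(Q)+\dim\ker W_Y$. *In particular, $M$ is nonsingular if and only if $Q$ is.*

(c) *Any symmetric matrix lying between two matrices of type $k$ in the order $\preceq$ has type $k$.*

**Proof.** Part (a) is a direct multiplication. For (b), let $\iota$ be the inclusion of $\operatorname{rge}W$ in $\mathbb R^{n+m}$. The two Schur complements of

$$\begin{pmatrix}J(J-B)^{-1}J&J\iota\\ \iota^\top J&\iota^\top JW^\dagger\iota\end{pmatrix}$$

are $M$ and $Q$. The first diagonal block has the inertia of $J$, since $\|B\|<1$. The second has the inertia of $J$ restricted to $\operatorname{rge}W$. Computing the inertia in both ways gives (b).

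For (c), if $M_1\preceq M_0\preceq M_2$, then $i_-(M_0)\ge i_-(M_2)$ and $i_+(M_0)\ge i_+(M_1)$. These lower bounds add up to the dimension. □

Call $a$ a *smooth point* if $P$ is of class $\mathcal C^1$ around $a$. The next statement is in the spirit of Kojima's stationary index [11]. Constancy of inertia is also used by Ouyang and Milzarek [15], who derive it from metric regularity. Here only injectivity is available.

We use two standard properties of the Conley index [5]. If a compact set is an isolating neighborhood for every member of a continuous one-parameter family of flows, then the index of its largest invariant subset is constant in the parameter. The index of a hyperbolic rest point is the pointed sphere whose dimension is that of the unstable subspace.

**Theorem 2.3.** *Suppose $\Phi$ is injective near $\bar a$. There are an open ball $O$ around $\bar a$, on which $\Phi$ is injective, and an integer $k$ with the following property: at every smooth point $a\in O$, the matrix $M(P(a),\nabla P(a))$ is either singular or of type $k$.*

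**Proof.** Put $\varphi(z)=\frac12\langle z,Jz\rangle-\ell(z)$, so that $\Phi(a)=Ja-\nabla\varphi(P(a))$. Because $\|B\|<1$ on $U$, the mapping $\nabla\varphi$ is a diffeomorphism of $U$ onto an open set. Choose $O$ so small that $\Phi$ is injective on $O$, that $P(O)\subseteq U$, and that $Ja-p\in\nabla\varphi(U)$ whenever $a\in O$ and $p\in\Phi(O)$. For such $p$, consider on $O$ the locally Lipschitz vector field

$$\Gamma_p(a)=J(\nabla\varphi)^{-1}(Ja-p)-JP(a).$$

It is a gradient. Indeed, $(\nabla\varphi)^{-1}$ is the gradient of the Legendre transform of $\varphi$, and the projections onto $X$ and $Y$ are gradients. Moreover, $\Gamma_p(a)=0$ exactly when $\Phi(a)=p$. Thus $\Gamma_p$ has exactly one zero in $O$. If that zero is a smooth point, the Jacobian of $\Gamma_p$ there is $M(P(a),\nabla P(a))$.

Let $a_0,a_1\in O$ be smooth points at which this matrix is nonsingular. Join them by a segment $a_t$, and take a closed ball $O_1\subset O$ containing the segment in its interior. A complete orbit of the gradient field $-\Gamma_{\Phi(a_t)}$ that stays in $O_1$ tends to the unique rest point $a_t$ in both time directions. The potential is then constant along the orbit, so the orbit is $\{a_t\}$.

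Hence $O_1$ is an isolating neighborhood for every $t$. The hyperbolic rest points $a_0$ and $a_1$ therefore have the same Conley index, and the two matrices have the same number of negative eigenvalues. □

## 3. FLAT PIECES OF THE GRAPH

The following notion of reducibility is the $\mathcal C^2$-cone reducibility of Bonnans and Shapiro [3]. We impose it on both a cone and its polar.

**Definition 3.1.** *A closed convex cone $Z$ is reducible at $z\in Z$ if it coincides near $z$ with $G^{-1}(C)$, where $C$ is a pointed closed convex cone and $G$ is a $\mathcal C^2$ mapping with $G(z)=0$ and $\nabla G(z)$ surjective. It is bireducible if $Z$ and $Z^*$ are reducible at all of their points.*

Polyhedral, second-order and semidefinite cones are reducible everywhere; see [3, §3.4.4]. Their polars are of the same kinds. These cones and their products are therefore bireducible.

The differentiability criterion in the next proposition is known, cf. [2], [19]. We include a proof along with the matrix bound that we need.

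**Proposition 3.2.** *Let $Z$ be reducible at $z$, and let $V=N_Z(z)^\perp$. To each $b\in N_Z(z)$ there corresponds a positive semidefinite operator $\Sigma_b$ on $V$, additive and positively homogeneous in $b$, with the following properties. Let $W_b$ equal $(I+\Sigma_b)^{-1}$ on $V$ and $0$ on $V^\perp$, and let $a=z+b$.*

(a) *Every $W\in\partial P_Z(a)$ satisfies $W\succeq W_b$.*

(b) *If $b\in\operatorname{ri}N_Z(z)$, then $P_Z$ is $\mathcal C^1$ around $a$ and $\nabla P_Z(a)=W_b$.*

(c) *If $P_Z$ is differentiable at $a$, then $b\in\operatorname{ri}N_Z(z)$.*

**Proof.** For $\tilde z\in Z$ near $z$ we have $N_Z(\tilde z)=\nabla G(\tilde z)^\top N_C(G(\tilde z))$. Thus $b=\nabla G(z)^\top\mu$ for a unique $\mu\in C^*$. Since $C^*$ has interior, $V=\ker\nabla G(z)$, and $b\in\operatorname{ri}N_Z(z)$ exactly when $\mu\in\operatorname{int}C^*$.

Let $H=\nabla^2\langle\mu,G\rangle(z)$, and let $\Sigma_b$ be its compression to $V$. For $\eta\in V$, take a $\mathcal C^1$ curve $z(t)$ in the level set of $G$ with $z(0)=z$ and $\dot z(0)=\eta$. Then $\nabla G(z(t))^\top\mu\in N_Z(z(t))$, and monotonicity of $N_Z$ gives $\langle\eta,H\eta\rangle\ge0$.

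If $P_Z$ is differentiable at $a$, the same curve shows that $\nabla P_Z(a)(I+H)\eta=\eta$. This reasoning applies equally at differentiability points $a_j\to a$, whose vectors $\mu_j$ and subspaces $\ker\nabla G(P_Z(a_j))$ converge to $\mu$ and $V$. Taking limits and convex combinations, we obtain

$$W(I+H)\eta=\eta\qquad\text{for all }\eta\in V,\ W\in\partial P_Z(a).$$

Given $h$, put $\eta=W_bh$, so that $\langle\eta,(I+H)\eta\rangle=\langle\eta,h\rangle$. Then

$$0\le\big\langle h-(I+H)\eta,\ W\big(h-(I+H)\eta\big)\big\rangle=\langle h,Wh\rangle-\langle h,W_bh\rangle,$$

which is (a).

For (b), consider the $\mathcal C^1$ mapping $(\tilde z,\tilde\mu)\mapsto\tilde z+\nabla G(\tilde z)^\top\tilde\mu$ on $G^{-1}(0)\times\operatorname{int}C^*$. Its derivative at $(z,\mu)$ is $(\eta,\delta)\mapsto(I+H)\eta+\nabla G(z)^\top\delta$ with $\eta\in V$, and this is invertible. The first component of the local inverse is $P_Z$, and its derivative at $a$ is $W_b$.

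For (c), note that $P_Z$ is constant on $z+N_Z(z)$. The symmetric matrix $\nabla P_Z(a)$ therefore vanishes on $V^\perp$ and has range in $V$. If $\mu\notin\operatorname{int}C^*$, choose $c\in C\setminus\{0\}$ orthogonal to $\mu$ and a $\mathcal C^1$ curve from $z$ with $G(z(t))=tc$. For $t\ge0$, the point $z(t)$ is the projection of $z(t)+\nabla G(z(t))^\top\mu$. Hence $\dot z(0)\in V$, contrary to $\nabla G(z)\dot z(0)=c$. □

**Proposition 3.3.** *Let $Z$ be bireducible, and let $a$ be any point.*

(a) *Arbitrarily near $a$ there are points $a^-$ and $a^+$, around which $P_Z$ is $\mathcal C^1$, such that*
$$\nabla P_Z(a^-)\preceq W\preceq\nabla P_Z(a^+)\qquad\text{for all }W\in\partial P_Z(a).$$

(b) *Suppose $W=\nabla P_Z(a)$ exists, $W\zeta=\zeta$ and $W\nu=0$. Then $P_Z\big(a+t(\zeta+\nu)\big)=P_Z(a)+t\zeta$ for all small $|t|$.*

**Proof.** Write $z=P_Z(a)$ and $b=a-z$. Take $a^-=a+b_1$ with $b_1\in\operatorname{ri}N_Z(z)$ small. Proposition 3.2 gives $\nabla P_Z(a^-)=W_{b+b_1}\preceq W_b\preceq W$. The same construction for $P_{Z^*}=I-P_Z$ produces $a^+$.

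In (b), apply Proposition 3.2 to both $Z$ and $Z^*$. It shows that $b\in\operatorname{ri}N_Z(z)$ and $z\in\operatorname{ri}N_{Z^*}(b)$, and that these two cones span $\ker W$ and $\ker(I-W)$, respectively. For small $|t|$ it follows that $z+t\zeta\in Z$ and $b+t\nu\in Z^*$. These vectors lie in different eigenspaces of $W$ and so are orthogonal. They therefore form the Moreau decomposition of their sum. □

We can now specify our class of problems.

**Definition 3.4.** *Problem (1) is of quadratic type at $\bar w$ if there are splittings $X=X'\times X''$ and $K=K'\times K''$, with corresponding splittings $x=(x',x'')$ and $y=(y',y'')$, such that:*

(a) *$X'$ and $K'$ are polyhedral, while $X''$ and $K''$ are bireducible cones;*

(b) *$\ell(\bar w,\cdot)$ is a polynomial of degree at most three whose homogeneous cubic part $\tau$ depends only on $z'=(x',y')$;*

(c) *either $f_0(\bar w,\cdot)$ has degree at most two, or $X'$ and $K'$ are subspaces.*

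Any of the factors may be absent. We write $Y=Y'\times Y''$ accordingly.

**Theorem 3.5.** *Suppose the problem is of quadratic type and $\Phi$ is injective near $\bar a$. Let $O$ and $k$ be as in Theorem 2.3. Then $M(P(a),\nabla P(a))$ has type $k$ at every smooth point $a\in O$.*

**Proof.** Let $z=P(a)$. The projections onto $X'$ and $Y'$ are piecewise affine. Around a smooth point they are therefore affine, and their Jacobians are orthogonal projectors.

For $\lambda=(\lambda_1,\lambda_2)$ in a small open neighborhood $\Lambda$ of $(1,1)$, form $a_\lambda\in O$ by multiplying the $X''$-component of $a-z$ by $\lambda_1$ and its $Y''$-component by $\lambda_2$. By Proposition 3.2, each $a_\lambda$ is a smooth point with $P(a_\lambda)=z$, and the range $R$ of $\nabla P(a_\lambda)$ is independent of $\lambda$. On $R$ we have

$$Q_\lambda:=Q\big(z,\nabla P(a_\lambda)\big)=B(z)+\lambda_1\Sigma_1-\lambda_2\Sigma_2,$$

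where $\Sigma_1$ and $\Sigma_2$ are the positive semidefinite forms contributed by $X''$ and $Y''$. By Theorem 2.3 and Proposition 2.2(b), the nonsingular forms $Q_\lambda$ all have the same type. We must show that none is singular.

Otherwise, choose $\lambda\in\Lambda$ for which $\dim\ker Q_\lambda$ is positive and as small as possible. Fix $i\in\{1,2\}$. By Proposition 2.2(c), the forms $Q_{\lambda+\varepsilon e_i}$ and $Q_{\lambda-\varepsilon e_i}$ cannot both be nonsingular. Hence $Q_{\lambda+\varepsilon_je_i}$ is singular along some nonzero sequence $\varepsilon_j\to0$.

By minimality, the kernels of these forms converge along a subsequence to the whole of $\ker Q_\lambda$. Any $\zeta\in\ker Q_\lambda$ is thus a limit of vectors $\zeta_j$ in these kernels, and

$$0=Q_{\lambda+\varepsilon_je_i}(\zeta_j,\zeta)=\pm\varepsilon_j\Sigma_i(\zeta_j,\zeta).$$

It follows that $\Sigma_i(\zeta,\zeta)=0$, and so $\Sigma_i\zeta=0$.

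Take $\zeta\ne0$ in $\ker Q_\lambda$, and put $W=\nabla P(a_\lambda)$. We have shown that $W\zeta=\zeta$ and $B(z)\zeta\perp R$. Since $J$ commutes with $W$, the vector $\nu=-JB(z)\zeta$ lies in $\ker W$. Proposition 3.3(b) and the local affineness of the polyhedral projections give $P(a_\lambda+t(\zeta+\nu))=z+t\zeta$ for small $|t|$. As $\ell$ is cubic,

$$\Phi\big(a_\lambda+t(\zeta+\nu)\big)=\Phi(a_\lambda)+tB(z)\zeta+t^2\nabla\tau(\zeta)+tJ\nu=\Phi(a_\lambda)+t^2\nabla\tau(\zeta).$$

This is even in $t$, while $\zeta+\nu\neq0$ because $\zeta\perp\nu$. That contradicts injectivity. □

## 4. AUTOMATIC LIPSCHITZ CONTINUITY

It remains to exclude a singularity that is present only on the boundary of a smooth piece. The algebraic fact responsible is the following.

**Proposition 4.1.** *Let $C$ be a closed convex cone with nonempty interior in a Euclidean space $E$, and let $L=C\cap(-C)$. Let $\tau$ be a cubic form on $E$ for which there is a linear mapping $A:E\to E$ with*

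$$\operatorname{rge}A\subseteq L,\qquad\langle\nabla\tau(h),Ah\rangle=\tau(h)\ \text{ for all }h. \tag{6}$$

*Let $Q_0$ be symmetric, and put $Q_h=Q_0+\nabla^2\tau(h)$. Suppose that the restriction of $Q_0$ to $L$ has type $j$, and that $Q_h$ has type $j$ for all small $h\in\operatorname{int}C$. Then $Q_0$ has type $j$.*

**Proof.** By continuity it suffices to show that any $\zeta\in\ker Q_0$ is zero. Put $T=\nabla^2\tau(\zeta)$, so that

$$Q_h\zeta=Th,\qquad T\zeta=2\nabla\tau(\zeta).$$

For small $h\in C$, the restriction of $Q_h$ to $L$ has type $j$, while $i_-(Q_h)\le j$ by approximation from $\operatorname{int}C$. Therefore $E=L\oplus L_h$, where $L_h=\{\eta:Q_h\eta\perp L\}$, and $Q_h$ is positive semidefinite on $L_h$. A vector $\eta\in L_h$ with $\langle\eta,Q_h\eta\rangle=0$ must then lie in $\ker Q_h$. Applying this to $\zeta$, and using homogeneity in $h$, we get

$$h\in C,\quad Th\perp L,\quad\langle T\zeta,h\rangle=0\qquad\Longrightarrow\qquad Th=0. \tag{7}$$

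First we show that $T\zeta\perp L$. Let $h\in L$. For small $t$ of either sign there is $g_t\in L$ with $\zeta+g_t\in L_{th}$, and $g_t=O(t)$. Then

$$0\le\langle\zeta+g_t,Q_{th}(\zeta+g_t)\rangle=\langle Q_{th}\zeta,\zeta+g_t\rangle=t\langle T\zeta,h\rangle+O(t^2),$$

so $\langle T\zeta,h\rangle=0$.

Next, differentiation of (6) at $\zeta$ gives $TA\zeta+A^\top\nabla\tau(\zeta)=\nabla\tau(\zeta)$. The second term vanishes, since $\nabla\tau(\zeta)\perp L$. Hence $TA\zeta=\frac12T\zeta$. The vector $h=A\zeta\in L$ now satisfies the hypotheses of (7), and we conclude that $T\zeta=0$.

Finally, fix $e\in\operatorname{int}C$, and let $T_L$ be the compression of $T$ to $L$. By (7), $\ker T_L\subseteq\ker T$. The projection of $Te$ onto $L$ is therefore orthogonal to $\ker T_L$, so it equals $-T_Lg$ for some $g\in L$. Then $h=e+g$ belongs to $\operatorname{int}C$ and $Th\perp L$. Another application of (7) gives $Th=0$. Thus $Q_{th}\zeta=0$ for small $t>0$, and so $\zeta=0$. □

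**Theorem 4.2.** *Suppose problem (1) is of quadratic type at $\bar w$, and let $(\bar x,\bar y)\in S_{\rm KKT}(\bar u,\bar v,\bar w)$. Then (U), (C) and (L) are equivalent. When they hold, the single-valued localization of $S_{\rm KKT}$ is also B-differentiable.*

**Proof.** Clearly (L) implies (U) and (C). By Proposition 2.1, we may suppose that $\Phi$ is injective near $\bar a$ and must derive (L). Let $k$ be as in Theorem 2.3. We claim that

$$M(\bar z,W)\ \text{ has type }k\text{ for every }W\in\partial P(\bar a). \tag{8}$$

Order the blocks as $W=W_{X'}\oplus W_{Y'}\oplus W''$, where $W''=W_{X''}\oplus W_{Y''}$. Each of the four blocks belongs to the generalized Jacobian of the corresponding projection. Keep $W''$ fixed. By Definition 3.4(b), $M(z,\cdot)$ depends on $z$ only through $z'$, and we write it accordingly.

*The curved factors.* Let $P'$ be the projection onto $X'\times Y'$, and let $a'$ be a point near $\bar a'$ around which $P'$ is affine. Proposition 3.3(a), applied at the two components of $\bar a''$, supplies points $a_X^\pm$ for $X''$ and $a_Y^\pm$ for $Y''$. Then $(a',a_X^+,a_Y^-)$ and $(a',a_X^-,a_Y^+)$ are smooth points in $O$, and their matrices have type $k$ by Theorem 3.5. By (5) these two matrices bound

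$$M\big(P'(a'),\ \nabla P'(a')\oplus W''\big) \tag{9}$$

from below and above. So (9) has type $k$.

*The polyhedral factors.* For small $h$ one has $P'(\bar a'+h)=\bar z'+P_{C_X\times C_Y}(h)$, where $C_X$ and $C_Y$ are the polyhedral critical cones [8, §4.1]. Let $L_X,L_Y$ be their lineality spaces and $E_X,E_Y$ their spans. With $\Pi$ denoting orthogonal projectors, we have

$$\Pi_{L_X}\preceq W_{X'}\preceq\Pi_{E_X},\qquad\Pi_{L_Y}\preceq W_{Y'}\preceq\Pi_{E_Y}. \tag{10}$$

The projection onto $C_X$ coincides with $\Pi_{E_X}$ around points of $\operatorname{ri}C_X$, and with $\Pi_{L_X}$ around points of $L_X+\operatorname{ri}C_X^*$. The same holds for $C_Y$. Put

$$W^0=\Pi_{L_X}\oplus\Pi_{L_Y}\oplus W'',\quad W^1=\Pi_{E_X}\oplus\Pi_{L_Y}\oplus W'',\quad W^2=\Pi_{L_X}\oplus\Pi_{E_Y}\oplus W''.$$

The following are then instances of (9), and so have type $k$:

* $M(\bar z',W^0)$;
* $M(\bar z'+h,W^1)$ for small $h\in\operatorname{ri}C_X\times L_Y$;
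* $M(\bar z'+h,W^2)$ for small $h\in L_X\times\operatorname{ri}C_Y$.

We show that $M(\bar z',W^1)$ and $M(\bar z',W^2)$ have type $k$. If $X'$ and $K'$ are subspaces, then $W^0=W^1=W^2$ and this is already known. Otherwise $f_0$ is quadratic, so $\tau$ is homogeneous of degree two in $x'$ and linear in $y'$.

Apply Proposition 4.1 with

$$E=\operatorname{rge}W^1,\qquad C=C_X\times L_Y\times\operatorname{rge}W'',\qquad Q_h=Q(\bar z+h,W^1),$$

and with $\tau$ restricted to $E$. Here $L=\operatorname{rge}W^0$, and the restriction of $Q_0$ to $L$ is $Q(\bar z,W^0)$. Since $W^0$ and $W^1$ have the same $Y$-block, Proposition 2.2(b) gives the required equality of types. Condition (6) holds with $A$ the projection onto the $y'$-component. Hence $M(\bar z',W^1)$ has type $k$.

For $W^2$, use $C=L_X\times C_Y\times\operatorname{rge}W''$, the forms $-Q(\bar z+h,W^2)$ and the cubic form $-\tau$. Now $W^0$ and $W^2$ have the same $X$-block, so the formula for $i_+$ in Proposition 2.2(b) gives the equality of types. Condition (6) holds with $A$ equal to one half of the projection onto the $x'$-component. Hence $M(\bar z',W^2)$ has type $k$.

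By (10), $M(\bar z',W^1)\preceq M(\bar z',W)\preceq M(\bar z',W^2)$. This proves (8).

*Inversion.* Let $\Psi(w,a)=(w,\Phi(w,a))$. Near $(\bar w,\bar a)$, differentiability of $\Psi$ at $(w,a)$ forces that of $P$ at $a$, because $z\mapsto Jz-\nabla_z\ell(w,z)$ is a local diffeomorphism. Every element of $\partial\Psi(\bar w,\bar a)$ is therefore block triangular, with diagonal blocks $I$ and $B(\bar z)W+J(I-W)$ for some $W\in\partial P(\bar a)$. It is nonsingular by (8) and Proposition 2.2(a). Clarke's inverse function theorem [4] gives $\Psi$ a Lipschitz local inverse, and (3) gives (L).

Projections onto polyhedral sets and reducible cones are directionally differentiable [2], [3]. Hence so is $\Psi$, and its directional derivative is injective because $\Psi$ is locally bi-Lipschitz. The difference quotients of $\Psi^{-1}$ in a direction $\omega$ are bounded, and this derivative maps each of their cluster points to $\omega$. They therefore converge. The localization of $S_{\rm KKT}$ is thus Lipschitz continuous and directionally differentiable, hence B-differentiable. □

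**Corollary 4.3.** *Properties (U), (C) and (L) are equivalent at every KKT pair in each of the following cases, the degrees being taken in $x$ at $w=\bar w$.*

(a) *The objective is quadratic, $X$ is polyhedral, and the constraints are quadratic equations and inequalities.*

(b) *The objective is quadratic, $X$ is a product of polyhedral sets, second-order cones and semidefinite cones, and the constraints are linear equations and inequalities.*

(c) *The objective is cubic, $X=\mathbb R^n$, and the constraints are quadratic equations and linear inequalities.*

*In each case, affine second-order cone constraints and linear matrix inequalities may be added.*

**Proof.** Put the added constraints in $K''$. In (b), put the nonpolyhedral factors of $X$ in $X''$. In (c), put the linear inequalities in $K''$ as well, and take $X'=\mathbb R^n$ and $K'=\{0\}$. □

## 5. LIMITS OF THE IMPLICATION

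In the conventional case, where $X=\mathbb R^n$ and $K$ encodes finitely many equations and inequalities, the admissible degrees can be determined completely.

**Theorem 5.1.** *Let $d_0,d_1\ge1$. The implication (U)$\Rightarrow$(L) holds for all conventional problems with a polynomial objective of degree at most $d_0$ and polynomial constraints of degree at most $d_1$ if and only if*

$$d_1\le2\quad\text{and}\quad d_0+d_1\le4 .$$

**Proof.** Sufficiency follows from Corollary 4.3(a) and (c). For necessity we need counterexamples with $(d_0,d_1)$ equal to $(4,1)$, $(3,2)$ and $(1,3)$. The first is $f_0(x)=\frac14x^4$.

For the second, minimize $g_0$ subject to $g_1\le0$, where

$$g_0(x)=x_1x_2-\tfrac13x_1^3,\qquad g_1(x)=x_2-\tfrac12x_1^2 .$$

The equation $\nabla g_0+y\nabla g_1=v$ is equivalent to $x_1=v_2-y$ and $x_2=v_1+v_2x_1$. Then $g_1(x)=v_1+\frac12(v_2^2-y^2)$, and complementarity becomes

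$$y=\sqrt{\max\{0,\ 2u+2v_1+v_2^2\}}.$$

The KKT pair is unique for every $(u,v)$, but it is not Lipschitz continuous around the origin.

For the third, minimize $x_3$ subject to $g_0(x_1,x_2)-x_3=0$ and $g_1(x_1,x_2)\le0$. The multiplier of the equation is $1-v_3$, and the equation determines $x_3$. After division by $1-v_3$, the remaining conditions are those just solved. □

The next two examples concern the assumptions on the curved cones.

**Example 5.2.** *Reducibility of $K$ alone does not suffice, even for linear data.* The cone $K=\{(s_0,s)\in\mathbb R\times\mathbb R^2:\|s\|_4\le s_0\}$ is pointed and has a smooth boundary away from the origin, so it is reducible everywhere. Minimize $-x_2$ subject to $(1,x)\in K$. For small perturbations $(u_0,\hat u)$ and $v$, the unique KKT pair is given by

$$\hat y=v+(0,1),\qquad y_0=-\|\hat y\|_{4/3},\qquad x+\hat u=(1+u_0)\nabla\|\cdot\|_{4/3}(\hat y).$$

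Along $u=0$ and $v=(t,0)$ we have $x_1\sim t^{1/3}$.

**Example 5.3.** *With $X=\mathbb R^n$, quadratic $f_0$ and $F$, and $K$ linearly isomorphic to the product of a quadrant and a second-order cone, (U) can hold while (L) fails.* Let $K$ be the polar of $Y_1\times Y_2$, where

$$Y_1=\{(\alpha,\beta):|\beta|\le\alpha\},\qquad Y_2=\{(e,r,s,t):e\ge0,\ r\ge0,\ er\ge s^2+t^2\}.$$

For $x=(x_0,\dots,x_8)$, define $f_0$ and $F$ through the Lagrangian

$$\begin{aligned}\ell={}&x_0\big[x_1r+x_2t+x_3(s-\alpha)\big]-\beta x_1x_2+\tfrac12(x_1^2+x_2^2+x_3^2)-\tfrac12r\\&+\big(x_4t-\tfrac14x_4^2\big)+\big(x_5s-\tfrac14x_5^2\big)+\big(3x_6\alpha+\tfrac12x_6^2\big)+x_7(e-1)+x_8(x_0-\beta),\end{aligned}$$

which is quadratic in $x$ and affine in $y$. The point with $e=1$ and all other coordinates zero is a KKT pair for $(u,v)=0$. All that follows is local around this point.

The normal vector to $Y_2$ there is nonzero, so nearby KKT pairs have $r=(s^2+t^2)/e$. Substitute this in $\ell-\langle v,x\rangle+\langle u,y\rangle$. The KKT conditions become stationarity in $(x,e,s,t)$ together with the normal cone condition in $(\alpha,\beta)$.

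Stationarity in $x_4,x_5,x_6$ determines those variables. Stationarity in $x_7,x_8$ gives $e=1+v_7$ and $x_0=\beta+v_8$, and stationarity in $e,x_0$ determines $x_7,x_8$. With $q=(x_1,x_2,x_3,s,t)$ and $\kappa=1/(1+v_7)$, the function that remains is

$$\Theta=\beta(\rho+u_\beta-v_0)+\chi(\alpha,q),\qquad\rho=\kappa x_1(s^2+t^2)+x_2(t-x_1)+x_3(s-\alpha).$$

Here $\chi$ depends smoothly on $(u,v)$ and equals $\frac12|q|^2-\frac92\alpha^2$ when $(u,v)=0$. The implicit function theorem eliminates $q$ from $\nabla_q\Theta=0$. This leaves a smooth function $\theta(\alpha,\beta)$ and the condition $\nabla\theta\in N_{Y_1}(\alpha,\beta)$.

Let $g=\nabla_q\rho$. With subscripts denoting partial derivatives, one checks that

$$\kappa(s^2+3t^2)=\rho_{x_1}+\rho_t+2\kappa t\rho_{x_2},\qquad\rho_\alpha=-\rho_s+2\kappa st-2\kappa s\rho_{x_2}.$$

Since $2|st|\le s^2+3t^2$, these identities give $|\rho_\alpha|\le2|g|$ locally. Together with $\rho_{x_3}=s-\alpha$, they also show that $g=0$ forces $\alpha=0$. With $o(1)$ tending to zero at the reference point, the Schur complement formula gives

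$$\theta_{\alpha\alpha}=-9+o(1),\qquad\theta_{\beta\beta}=-(1+o(1))|g|^2,\qquad|\theta_{\alpha\beta}|\le(2+o(1))|g|.$$

Thus $\nabla^2\theta$ is negative definite at all points of $Y_1\setminus\{0\}$ near the origin, for all small $(u,v)$. So $\theta$ is strictly concave on a fixed neighborhood of the origin in $Y_1$, and (U) holds.

Now perturb only $(u_\alpha,u_\beta)$, and let $\theta_0$ be the unperturbed function. Each small $(\alpha,\beta)\in\operatorname{int}Y_1$ is the solution for $(u_\alpha,u_\beta)=-\nabla\theta_0(\alpha,\beta)$. Property (L) would bound the inverse of $\nabla^2\theta_0$ at these points. That is impossible, since $\nabla^2\theta_0(0)=\operatorname{diag}(-9,0)$.

Finally, the gradient structure behind Theorem 2.3 cannot be dropped.

**Example 5.4.** *The implication fails for monotone affine variational inequalities with one convex quadratic constraint.* In (2), replace $\nabla f_0(x)$ by $(-x_2,x_1)$, and take $X=\mathbb R^2$ with the constraint $\frac12(|x|^2-1)+u\le0$. The equation $v=(-x_2,x_1)+yx$ determines $x$ and gives $|v|^2=(1+y^2)|x|^2$. For $u<\frac12$ the solution is therefore unique, with

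$$y=\sqrt{\max\{0,\ |v|^2/(1-2u)-1\}}.$$

This is not Lipschitz continuous around any point with $u=0$ and $|v|=1$.
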